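\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\Ent}{\mathrm{Ent}}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{On the Smallest Ambiguity Set that Generalizes\\ under Affine Decision Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under affine decision rules, Wasserstein distributionally robust optimization (DRO) bounds the out-of-sample value of an arbitrary decision criterion. We ask what the best such bound is. For bounded Euclidean data in any dimension, we determine, up to logarithmic factors, which pairs of distributions can occur as the in-sample and out-of-sample outcomes of one decision. The answer is a \emph{tilted Wasserstein ball}, in which the adversary changes the odds within pairs of scenarios and then makes a type-2 Wasserstein perturbation. With $N$ samples, the tilted ball of radius $O(\sqrt{\log N/N})$ covers the true outcome distribution for all decisions at once. Conversely, under a condition on the range of outcomes, every distribution in the tilted ball of radius $c/\sqrt N$, around any prescribed empirical distribution, does occur up to an arbitrarily small error in total variation. One ambiguity set therefore gives the least conservative dimension-free bound for every lower semicontinuous criterion, up to a factor $\sqrt{\log N}$ in the radius. As consequences, we identify up to logarithms the radius that type-$p$ Wasserstein DRO needs for each criterion and each $p$, we show that type-2 Wasserstein DRO is optimal in this sense for all risk-averse criteria, and we show that every order $p$ is polynomially suboptimal for the probability of a loss.

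\noindent\textbf{Key-words}: distributionally robust optimization, Wasserstein metrics, optimal ambiguity sets, finite-sample guarantees, regularization
\end{abstract}

\section{Introduction}
Many problems of classification, regression and risk minimization can be written as
\begin{align}\label{eq:nominal}
\inf_{\bb\in\mathcal D}\rho(Y\cdot\bb^\top\mathbf X),
\end{align}
where $Y\in\{-1,1\}$, $\mathbf X\in\R^n$, and the criterion $\rho$ depends only on the distribution of its argument. Write $F^*_{\bb}$ for the true distribution of the outcome $Y\cdot\bb^\top\mathbf X$, and $\widehat F_{\bb}$ for its empirical distribution over $N$ independent samples.

\cite{WLM22} showed that a type-$p$ Wasserstein ball of radius $\epsilon$ around the data projects exactly onto the one-dimensional Wasserstein ball around $\widehat F_{\bb}$ whose radius is $\epsilon$ times the dual norm of $\bb$. They deduced that Wasserstein DRO bounds $\rho(F^*_{\bb})$ for all $\bb$ and an arbitrary $\rho$, at a radius of order about $N^{-1/(2p)}$. They called the dependence of this exponent on $p$ the curse of the order $p$, and gave a sufficient condition on $\rho$ under which it disappears.

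Their results show that the Wasserstein bound is valid. They do not say whether it is good. It depends on the data only through $\widehat F_{\bb}$, as do norm regularization, divergence-based DRO and margin bounds, and all of these compete for the same task. The underlying question is: \emph{given $\widehat F_{\bb}$ and the norm of $\bb$, what can $F^*_{\bb}$ be?} Its answer is the smallest valid ambiguity set, and it determines the best bound for every criterion simultaneously.

We answer this question for bounded data and the Euclidean norm. A decision in high dimension can overfit in two ways. It can memorize individual samples and move their outcomes, at a cost measured by the type-2 Wasserstein distance. It can also split the population into groups and give better outcomes to the groups that happen to be over-represented in the sample. This second way shifts a mass $t$ at a cost quadratic in $t$, whereas transport costs are linear in $t$. We combine the two costs in one discrepancy and prove that it accounts for all overfitting.

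\subsection*{Related Work}
\emph{From the perspective of generalization bounds}.
The bounds of \cite{WLM22} use the max-sliced concentration result of \cite{ORVW22}. \cite{B24} removed its dimension factor for bounded Euclidean data. The resulting coverage radius $N^{-1/(2p)}$ cannot be improved. For expected losses, \cite{G23} obtains radii of order $N^{-1/2}$, up to logarithms, under transportation inequalities. \cite{LM24} obtain exact bounds under compactness and nondegeneracy conditions. In learning theory, \cite{SST10} treat smooth losses, \cite{ZKSSS22} give Moreau envelope bounds for Gaussian data, and \cite{LS25} give the tight bound for classification in terms of one margin. Our upper bound concerns the whole outcome distribution and assumes only bounded data.

\emph{From the perspective of optimality}.
The search for a least conservative predictor goes back to \cite{VEK21}, who show that relative entropy DRO is optimal in a large deviation regime. Our regime is different: $N$ is finite, the dimension is arbitrary, and the bound must hold for all decisions. The empirical distributions obtainable by projecting a Gaussian sample are studied by \cite{BKN18} and \cite{MZ22}. Selecting orthogonal features by their sample counts is a known device for lower bounds on margin losses (see \cite{GKL20}). We use it as one step in reproducing an entire prescribed pair of distributions. The sources of the other techniques are given with the proofs.

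\subsection*{Main Contributions and Their Implications}
\begin{enumerate}
\item We characterize the possible pairs $(\widehat F_{\bb},F^*_{\bb})$. Theorem \ref{th:upper} proves that the tilted ball covers the truth at a sharp dimension-free rate. Theorem \ref{th:real} proves that the points of a slightly smaller tilted ball all occur.
\item We obtain the least conservative bound for every criterion (Theorem \ref{th:opt}). This gives a necessary and sufficient condition for lifting the curse of the order $p$ (Corollary \ref{co:radius}).
\item We show that a risk-averse decision maker loses essentially nothing by using type-2 Wasserstein DRO (Theorem \ref{th:averse}). For the probability of a loss, we exhibit an in-sample distribution at which the tilted ball adds about $N^{-1/3}$ to the empirical risk, while every valid Wasserstein ball adds at least order $N^{-1/4}$ (Example \ref{ex:01}).
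\end{enumerate}

\section{Tilted Wasserstein Distributionally Robust Optimization Model}\label{sec:model}
Throughout, $\|\cdot\|$ is the Euclidean norm, $N\ge3$, and $c,C$ are positive absolute constants that may change from line to line. Let $\M[b]$ be the set of distributions on $[-b,b]$, and let $\mathcal E_N[b]$ consist of those of the form $\frac1N\sum_{i=1}^N\delta_{z_i}$. We write $F(\phi)=\int\phi\,\mathrm dF$, $W_p$ for the type-$p$ Wasserstein distance on $\R$, and $d_{\rm TV}$ for the total variation distance. A criterion $\rho$ is viewed as a function of a distribution.

\begin{definition}\label{def:tilt}
Let $F,G$ be compactly supported. A \emph{tilt} of $G$ is a random triple $(S,T,A)\in\R^2\times[0,1]$ such that $G=\E[\frac12\delta_S+\frac12\delta_T]$. Its \emph{result} is
\[
H=\E\Big[\frac{1+A}2\,\delta_S+\frac{1-A}2\,\delta_T\Big].
\]
The \emph{tilted Wasserstein discrepancy} and the \emph{tilted Wasserstein ball} are given by
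\[
D(F|G)^2=\min_{\text{tilts of }G}\Big\{\E\big[A^2|S-T|^2\big]+W_2(F,H)^2\Big\},\qquad
\T(G,\epsilon)=\{F:D(F|G)\le\epsilon\}.
\]
\end{definition}

The minimum is attained by weak compactness. In words, the adversary splits $G$ into fair lotteries with two outcomes and changes their odds. It pays in proportion to the squared change in the mean of each lottery, and may then transport mass as usual. Taking $A=0$ gives $D\le W_2$. The gap can be large: if $G$ and $F$ are Bernoulli with means $1/2$ and $1/2+t$, where $t>0$, then $D(F|G)\le2t$ while $W_p(F,G)=t^{1/p}$.

For $G\in\M[b]$, define the worst-case risks
\begin{align*}
\mathcal R_b(G,\epsilon)&=\sup\{\rho(F):F\in\T(G,\epsilon)\cap\M[b]\},\\
\mathcal W_{p,b}(G,\epsilon)&=\sup\{\rho(F):W_p(F,G)\le\epsilon,\ F\in\M[b]\}.
\end{align*}
We write $\mathcal W_p$ when the support constraint is dropped. By Proposition 1 of \cite{WLM22}, the objective of type-$p$ Wasserstein DRO with radius $\epsilon$, and also that of its max-sliced version, equals $\mathcal W_p(\widehat F_{\bb},\epsilon\|\bb\|)$. When $\|\mathbf X\|\le R$, our robust counterpart of \eqref{eq:nominal} is
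\[
\inf_{\bb\in\mathcal D}\mathcal R_{R\|\bb\|}\big(\widehat F_{\bb},\epsilon\|\bb\|\big).
\]

The discrepancy has a dual description. For locally bounded Borel functions $\phi:\R\to\R$ and $g:\R\to\R_+$, call $g$ a \emph{slope bound} of $\phi$ if
\[
|\phi(x)-\phi(y)|\le|x-y|\max\{g(x),g(y)\},\qquad x,y\in\R.
\]
Up to a factor of two, this is the gradient of \cite{H96}. A related average smoothness is used in learning by \cite{AGK21}. Let $V(F,G)$ be the smallest constant such that, for all such pairs,
\begin{align}\label{eq:V}
|F(\phi)-G(\phi)|\le V(F,G)\sqrt{F(g^2)+G(g^2)}.
\end{align}
This is the dual formula for $W_1$, with the Lipschitz constant replaced by a root-mean-square slope.

\begin{proposition}\label{prop:dual}
For compactly supported $F$ and $G$, we have $\frac12V(F,G)\le D(F|G)\le22\,V(F,G)$. In particular, $D(G|F)\le44\,D(F|G)$. Moreover, $D^2$ is jointly convex, so tilted balls are convex.
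\end{proposition}

\section{Generalization Bounds}\label{sec:gen}
Our first result is a coverage statement, so it applies to all criteria on a single event.

\begin{theorem}\label{th:upper}
There is an absolute constant $C_1\ge1$ with the following property. If $\|\mathbf X\|\le R$ almost surely and $\eta\in(0,1)$, then with probability at least $1-\eta$,
\[
D(F^*_{\bb}|\widehat F_{\bb})\le C_1R\|\bb\|\sqrt{\frac{\log(N/\eta)}N}\qquad\text{for all }\bb\in\R^n.
\]
\end{theorem}

The second result is a converse. The in-sample distribution in it is arbitrary and is reproduced exactly.

\begin{theorem}\label{th:real}
There is an absolute constant $C_2\ge1$ with the following property. Let $b,\delta>0$, $G\in\mathcal E_N[b]$, $F\in\M[b]$, and
\[
\kappa\ge C_2\big(\sqrt N\,D(F|G)+b\log^{3/2}N\big).
\]
Then there are a dimension $n$ and a data-generating distribution with $Y=1$ and $\|\mathbf X\|\le1$ such that, with probability at least $1-1/N$, some $\bb\in\R^n$ satisfies
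\[
\|\bb\|=\kappa,\qquad\widehat F_{\bb}=G,\qquad d_{\rm TV}(F^*_{\bb},F)\le\delta.
\]
\end{theorem}

The slack $\delta$ does not affect $\kappa$. It cannot be zero in general, because in-sample outcomes lie in the support of $F^*_{\bb}$. Outcomes of size $b$ require $\|\bb\|\ge b$. Thus, up to logarithmic factors, the norm needed to make $F$ look like $G$ in the sample is $b+\sqrt N D(F|G)$, where $b$ is the largest absolute outcome.

To turn this into an optimality statement, we specify the competing bounds. Fix $N$ and $\eta\in(0,1/4]$.

\begin{definition}\label{def:cert}
A function $\mathcal U(G,\kappa)$ is a \emph{certificate} for $\rho$ if, for every $n$, every $R>0$ and every data-generating distribution with $\|\mathbf X\|\le R$, with probability at least $1-\eta$,
\[
\rho(F^*_{\bb})\le\mathcal U\big(\widehat F_{\bb},R\|\bb\|\big)\qquad\text{for all }\bb\ne\mathbf 0.
\]
A family of sets of distributions $\mathcal A(G,\kappa)$ is \emph{valid} if the same holds with the displayed inequality replaced by $F^*_{\bb}\in\mathcal A(\widehat F_{\bb},R\|\bb\|)$.
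\end{definition}

A certificate may be designed for the particular $\rho$ and need not come from any ambiguity set. The only condition we place on the criterion is the following.

\begin{assumption}\label{ass:lsc}
For each $b$, the criterion $\rho$ is lower semicontinuous on $\M[b]$ in total variation.
\end{assumption}

It holds for expectations of locally bounded Borel losses, for Value-at-Risk defined as a left quantile, for distortion functionals with a continuous distortion, and for all criteria in Table 1 of \cite{WLM22}.

\begin{theorem}\label{th:opt}
For $\kappa>0$, put
\[
\overline\epsilon=C_1\kappa\sqrt{\frac{\log(N/\eta)}N},\qquad
\underline\epsilon=\frac{\kappa}{2C_2\sqrt N},\qquad
b=\frac{\kappa}{2C_2\log^{3/2}N}.
\]
\begin{itemize}
\item[(i)] The family $\T(G,\overline\epsilon)\cap\M[\kappa]$ is valid, and $\mathcal R_\kappa(G,\overline\epsilon)$ is a certificate for every $\rho$.
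\item[(ii)] Every valid family of sets closed in total variation satisfies $\mathcal A(G,\kappa)\supseteq\T(G,\underline\epsilon)\cap\M[b]$ for all $\kappa>0$ and $G\in\mathcal E_N[b]$.
\item[(iii)] Under Assumption \ref{ass:lsc}, every certificate satisfies $\mathcal U(G,\kappa)\ge\mathcal R_b(G,\underline\epsilon)$ for all $\kappa>0$ and $G\in\mathcal E_N[b]$.
\end{itemize}
\end{theorem}

The lower bounds hold at each in-sample distribution separately, which is stronger than a minimax statement. The range condition asks that outcomes be smaller than the Cauchy--Schwarz bound $R\|\bb\|$ by a logarithmic factor.

\begin{remark}
Neither radius can be improved in its order in $N$. For $\overline\epsilon$, let $Y=1$ and let $\mathbf X$ be uniform on $n=\lceil2N/\log N\rceil$ orthonormal vectors. By the coupon collector theorem, with probability tending to one some vector is not sampled. Taking it as $\bb$ gives $\widehat F_{\bb}=\delta_0$ and $D(F^*_{\bb}|\delta_0)=n^{-1/2}$, which has order $\sqrt{\log N/N}$. For $\underline\epsilon$, let $\rho$ be the mean. By Chebyshev's inequality for the sample mean of $Y\mathbf X$, the function $\rho(G)+\kappa/\sqrt{\eta N}$ is a certificate, while $\mathcal R_b(\delta_0,\epsilon)=\min\{b,\epsilon\}$.
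\end{remark}

We now return to the curse of the order $p$. Let $\epsilon_N(\rho,p)$ be the infimum of the $\epsilon$ for which $\mathcal W_p(G,\epsilon\kappa)$ is a certificate. This is the smallest radius, in units of $R$, at which type-$p$ Wasserstein DRO generalizes in all dimensions. Define also the deterministic, one-dimensional quantity
\[
r_N(\rho,p)=\inf\big\{r>0:\ \mathcal R_b(G,b/\sqrt N)\le\mathcal W_p(G,br)\ \text{ for all }b>0,\ G\in\mathcal E_N[b]\big\}.
\]

\begin{corollary}\label{co:radius}
Under Assumption \ref{ass:lsc}, for every $p\in[1,\infty]$,
\[
\frac{r_N(\rho,p)}{2C_2\log^{3/2}N}\le\epsilon_N(\rho,p)\le C_1\sqrt{\log(N/\eta)}\;r_N(\rho,p).
\]
\end{corollary}

Up to logarithms, the radius $N^{-1/2}$ therefore suffices if and only if the type-$p$ worst case dominates the tilted worst case at that radius. Assumption 1 of \cite{WLM22} is a sufficient condition of the same form, in which the type-$\infty$ worst case dominates the type-1 worst case.

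\section{A Regularization Perspective}\label{sec:reg}
\subsection{The case of risk-averse criteria}
Call $\rho$ \emph{risk averse} if $\rho(F)\le\rho(F')$ whenever $F(\phi)\le F'(\phi)$ for all convex $\phi$. This includes expected convex losses, variance, Conditional Value-at-Risk, and every criterion in Table 1 of \cite{WLM22}. For these criteria a tilt can be replaced by a small outward transport.

\begin{theorem}\label{th:averse}
If $\rho$ is risk averse, then for all $G\in\M[b]$ and $\epsilon\ge0$,
\[
\mathcal W_{2,b}(G,\epsilon)\le\mathcal R_b(G,\epsilon)\le\mathcal W_{2,5b}(G,2\epsilon).
\]
Hence, in the notation of Theorem \ref{th:opt}, $\mathcal W_{2,5\kappa}(G,2\overline\epsilon)$ is a certificate. Under Assumption \ref{ass:lsc}, every certificate is at least $\mathcal W_{2,b}(G,\underline\epsilon)$ at every $G\in\mathcal E_N[b]$.
\end{theorem}

Thus the order $p=2$ is optimal for every risk-averse criterion, up to the logarithmic factors in the radius and the support. Dropping the support constraint preserves validity. The exact type-2 regularization formulas of \cite{WLM22} for such criteria are therefore certificates at a radius of order $R\sqrt{\log(N/\eta)/N}$.

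\subsection{The case of nonconvex expected functions}
For a general loss, the tilted ball leads to a penalty on the empirical root-mean-square slope.

\begin{proposition}\label{prop:reg}
Let $F\in\T(G,\epsilon)$ and let $g\ge0$ be $L$-Lipschitz. Then $|\sqrt{F(g^2)}-\sqrt{G(g^2)}|\le4L\epsilon$. If $g$ is a slope bound of $\ell$, then
\[
|F(\ell)-G(\ell)|\le3\epsilon\sqrt{G(g^2)}+8L\epsilon^2 .
\]
\end{proposition}

With Theorem \ref{th:upper}, this gives a counterpart of the gradient regularization bound of \cite{G23}. The slope bound replaces the derivative, no transportation inequality is needed, and the loss may be chosen after seeing the data.

\begin{example}[Smooth losses]
If $\ell\ge0$ has an $M$-Lipschitz derivative, then $\sqrt\ell$ is $\sqrt{M/2}$-Lipschitz. With probability at least $1-\eta$, for all such $\ell$ and all $\bb$,
\[
\sqrt{F^*_{\bb}(\ell)}\le\sqrt{\widehat F_{\bb}(\ell)}+CR\|\bb\|\sqrt{M\log(N/\eta)/N}.
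\]
The general bound of \cite{SST10} has $\log^3N$ under the last square root.
\end{example}

\begin{example}[Probability of a loss]\label{ex:01}
Let $\rho(F)=F((0,\infty))$ and $\gamma>0$. The ramp $\ell(z)=\min\{1,(1+z/\gamma)_+\}$ has the slope bound $g(z)=2/(\gamma+|z|)$. To see this, put $m=\min\{|x|,|y|\}$. The difference quotient of $\ell$ between $x$ and $y$ is at most $1/\gamma$, and it is at most $1/(2m)$ if $m>\gamma$. Proposition \ref{prop:reg} gives, for $F\in\T(G,\epsilon)$,
\[
\rho(F)\le G((-\gamma,\infty))+6\epsilon\sqrt{G\big((\gamma+|z|)^{-2}\big)}+16\epsilon^2/\gamma^2.
\]
Take $\kappa=1$, fix $\eta$, let $N$ be large, and let $G$ be uniform on $N$ equally spaced points from $-1$ to $1$. For $\gamma\ge1/N$, the bound exceeds $\rho(G)$ by at most $C(\gamma+\epsilon/\sqrt\gamma+\epsilon^2/\gamma^2)$. With $\gamma=\overline\epsilon^{2/3}$, we get
\[
\mathcal R_1(G,\overline\epsilon)\le\rho(G)+C\big(\log(N/\eta)/N\big)^{1/3}.
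\]

Now suppose that $\mathcal W_p(\cdot,\epsilon\kappa)$ is a certificate. Apply it with $n=1$, $Y=1$, $\bb=1$ and $\mathbf X$ a fair sign. With probability greater than $1/4$, the frequency of $+1$ is below $1/2-0.1/\sqrt N$. The missing mass must be transported over a distance greater than one, so $\epsilon\ge0.1N^{-1/(2p)}$. At the distribution $G$ above, this budget moves all the mass in $[-t,0]$ to $t=0.05N^{-1/(2p+2)}$. Hence, for every $p\in[1,\infty]$,
\[
\mathcal W_p(G,\epsilon)\ge\rho(G)+cN^{-1/(2p+2)}\ge\rho(G)+cN^{-1/4}.
\]
The bound of \cite{LS25}, which uses only the fraction of samples beyond one margin, also has order $N^{-1/4}$ here.
\end{example}

\section{Beyond Affine Decision Rules}\label{sec:beyond}
The proof of Theorem \ref{th:upper} holds unchanged in a separable Hilbert space, so it covers kernel rules. It also gives a bound for arbitrary rules. Let $\mathcal F$ be a countable class of Borel functions $f:\R^n\to[-1,1]$, and let $F^*_f$ and $\widehat F_f$ be the true and empirical distributions of $Y\cdot f(\mathbf X)$. Let $\mathcal N_k$ be the largest covering number, at radius $2^{-k}$ in the maximum norm, of a restriction of $\mathcal F$ to $2N$ points.

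\begin{theorem}\label{th:general}
With probability at least $1-\eta$,
\[
\sup_{f\in\mathcal F}D(F^*_f|\widehat F_f)\le\frac C{\sqrt N}\Big(\sqrt{\log(N/\eta)}+\sum_{k=0}^{\lceil\log_4N\rceil}2^{-k}\sqrt{\log\mathcal N_k}\Big).
\]
\end{theorem}

Since the ball is placed around the distribution of outcomes, no growth condition on $f$ and no continuity of $\rho$ is needed, and the resulting risk bound has no residual term. We do not claim a converse for each class $\mathcal F$.

\section{Conclusion}
For affine decisions, the tilted Wasserstein ball describes what the in-sample outcomes and the norm of a decision reveal about its true outcomes. It gives the best bound for each criterion up to logarithmic factors. It also explains why the type-2 ball suffices under risk aversion, and why Wasserstein balls can be wasteful otherwise.

The results have limits. We assume bounded data and the Euclidean norm, whereas \cite{WLM22} allow general norms and moment conditions. Optimality is among the bounds of Definition \ref{def:cert}, and a bound that uses the dimension or other structure of the data may be smaller. A factor $\sqrt{\log N}$ separates our two radii, and closing it would require a finer discrepancy. Finally, we make no claim that minimizing the tilted worst case over $\bb$ is tractable for nonconvex criteria.

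\appendix
\section{Proofs of Section \ref{sec:model}}
\begin{proof}[Proof of Proposition \ref{prop:dual}]
Take an optimal tilt, with result $H$ and $\tau^2=\E[A^2|S-T|^2]$. Let $g$ be a slope bound of $\phi$, and put $B^2=F(g^2)+G(g^2)$. Since $H\le2G$ as measures, the Cauchy--Schwarz inequality gives
\begin{align*}
|F(\phi)-H(\phi)|&\le W_2(F,H)\sqrt{F(g^2)+H(g^2)}\le\sqrt2\,W_2(F,H)B,\\
|H(\phi)-G(\phi)|&=\tfrac12\big|\E[A(\phi(S)-\phi(T))]\big|\le\tfrac12\tau\sqrt{2G(g^2)}\le\tau B/\sqrt2.
\end{align*}
Adding these yields $V\le2D$.

For the converse, let $I$ be a compact interval containing both supports. Then $D^2$ is the value of a linear program in two probability measures: the law of $(S,T,A)$ on $I^2\times[0,1]$, and a coupling on $I^2$. Attach continuous multipliers $u$, $\phi$ and $\phi+\psi$ to the constraints involving $F$, $H$ and $G$, respectively. The sets of probability measures are weakly compact, so the minimax theorem of \cite{S58} applies. After absorbing constants into $u$ and $\psi$, it gives
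\begin{align}\label{eq:dual}
D(F|G)^2=\sup\{F(u)-G(\phi+\psi)\},
\end{align}
where the supremum is over $u,\phi,\psi\in C(I)$ such that, for all $x,y,z\in I$ and $a\in[0,1]$,
\[
u(z)\le\phi(x)+|z-x|^2,\qquad a(\phi(x)-\phi(y))\le2a^2|x-y|^2+\psi(x)+\psi(y).
\]
This proves joint convexity, and also weak lower semicontinuity on distributions supported in $I$.

Fix a feasible triple. Taking $x=y$ shows that $\psi\ge0$. Taking $a=\min\{1,h/|x-y|\}$ shows that
\begin{align}\label{eq:huber}
\psi(x),\psi(y)\le h^2\quad\Longrightarrow\quad|\phi(x)-\phi(y)|\le4h\max\{|x-y|,h\}.
\end{align}
The case $h=0$ follows by a limit. We now interpolate by infimal convolution, in the manner of \cite{BGL01}. For $t\in[0,1]$ and $z\in\R$, let
\[
\phi_t(z)=\min_{x\in I}\big\{\phi(x)+|z-x|^2+t(\psi(x)+|z-x|^2)\big\}.
\]
On $I$ we have $\phi_0\ge u$ and $\phi_1\le\phi+\psi$. The map $t\mapsto\phi_t(z)$ is concave and Lipschitz. Its right derivative, denoted $h_t(z)^2$, equals $\psi(x)+|z-x|^2$ for some minimizer $x$.

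We claim that $14h_t$ is a slope bound of $\phi_t$. Take $z,z'$ with such minimizers $x,x'$, and put $r=|z-z'|$ and $h=\max\{h_t(z),h_t(z')\}$. If $r\le h$, then using $x$ as a candidate at $z'$ gives $\phi_t(z')-\phi_t(z)\le2(2hr+r^2)\le6hr$, and the reverse inequality is symmetric. If $r>h$, then $|x-x'|\le3r$, so \eqref{eq:huber} gives $|\phi(x)-\phi(x')|\le12hr$. Both $\phi_t(z)-\phi(x)$ and $\phi_t(z')-\phi(x')$ lie in $[0,2h^2]$, and the claim follows.

Let $w=\sin^2(\pi t/2)$, $\Lambda(t)=(1-w)F(\phi_t)+wG(\phi_t)$ and $B_t^2=F(h_t^2)+G(h_t^2)$. The function $\Lambda$ is Lipschitz and $w'=\pi\sqrt{w(1-w)}$. For almost every $t$, \eqref{eq:V} gives
\begin{align*}
\Lambda'(t)&=w'\,(G(\phi_t)-F(\phi_t))+(1-w)F(h_t^2)+wG(h_t^2)\\
&\ge-14\pi\sqrt{w(1-w)}\,VB_t+w(1-w)B_t^2\ge-49\pi^2V^2.
\end{align*}
Hence $F(u)-G(\phi+\psi)\le\Lambda(0)-\Lambda(1)\le49\pi^2V^2$, and $D\le7\pi V\le22V$. The comparison of $D(G|F)$ with $D(F|G)$ follows because $V$ is symmetric.
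\end{proof}

\section{Proofs of Section \ref{sec:gen}}
\subsection{Proof of Theorem \ref{th:upper}}
The main step is a contraction inequality with an average slope in place of a Lipschitz constant. Fix $\mathbf x_1,\dots,\mathbf x_{2N}$ in the unit ball. For $\omega\in\{-1,1\}^N$, define
\begin{align}\label{eq:Gamma}
\Gamma(\omega)=\sup\langle\omega,\Phi\rangle,\qquad\Phi=\big(\phi(z_i)-\phi(z_{N+i})\big)_{i\le N},\qquad z_i=\bb^\top\mathbf x_i.
\end{align}
The supremum is over $\|\bb\|\le1$ and all $\phi$ having a slope bound $g$ with $\sum_{i\le2N}g(z_i)^2\le1$.

\begin{lemma}\label{lm:chain}
If $\omega$ is uniform on $\{-1,1\}^N$, then $\E\Gamma\le C\sqrt{\log N}$.
\end{lemma}

The proof chains with entropies, as in \cite{AAV18}, along a decomposition in the spirit of \cite{E20}. The idea of letting one convex potential pay for all scales underlies Talagrand's ellipsoid theorem (see \cite{T21}) and is also used by \cite{BIK26}. We add a square function estimate that handles the unknown weights $g(z_i)$, and a code that makes the bound uniform in $\phi$.

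\begin{proof}
For each $\omega$, choose $(\bb,\phi,g)$ with $\langle\omega,\Phi\rangle\ge\Gamma(\omega)-1$. These are now random objects on the cube. Replace $g$ by the least integer power of two that is at least $\max\{g,(2N)^{-1/2}\}$. Subtract a constant from $\phi$ so that it vanishes at a point $z_i$ where $g(z_i)$ is smallest. Writing $g_i=g(z_i)$ and $\phi_i=\phi(z_i)$, we have
\[
\sum_ig_i^2\le8,\qquad|\phi_i|\le2g_i,\qquad\|\Phi\|^2\le64.
\]
The $g_i$ take values in a fixed set of size at most $C\log N$. Since $\langle\omega,\Phi\rangle\le8\sqrt N$, we may assume $N\ge16$. Put $\sigma_k=2^{-k}$, $k_0=\lceil\log_4\log N\rceil$ and $K=\lceil\log_4N\rceil$.

\medskip\noindent\textbf{Step 1: Coding the loss.}
Level $k$ of the dyadic partition of $[-1,1]$ has $2^k$ intervals of length $2\sigma_k$. For such an interval $J$ containing some $z_i$, let $z_J$ be one of these points with the smallest $g$. At level $0$, use the point where $\phi$ was normalized. Set
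\[
g_J=g(z_J),\qquad a_J=\lfloor\phi(z_J)/(\sigma_kg_J)\rfloor.
\]
The \emph{$k$-code} of $\omega$ lists the occupied intervals of levels at most $k$ and their pairs $(g_J,a_J)$.

If $J$ has level $k$ and parent $P$, then $g_P\le g_J$, and so $|\phi(z_J)-2\sigma_kg_Pa_P|\le6\sigma_kg_J$. Given $g_J$ and the parent's pair, $a_J$ thus has at most 14 possible values. The logarithm of the number of $k$-codes is therefore at most $C2^k\log\log N$.

Suppose that $\omega$ and $\omega'$ have the same $k$-code, and mark the objects of $\omega'$ by primes. Let $J$ be the interval of level $k$ containing $z_i'$, so that $g_J=g_J'\le g_i'$. Comparing successively $\phi(z_i)$, $\phi(z_J)$, $\phi'(z_J')$ and $\phi'(z_i')$ gives
\begin{align}\label{eq:replica}
|\phi_i-\phi_i'|\le(|z_i-z_i'|+5\sigma_k)\max\{g_i,g_i'\}.
\end{align}

\medskip\noindent\textbf{Step 2: Choosing partitions.}
For a partition $\mathcal P$ of the cube, let $\Ent(\mathcal P)$ be its Shannon entropy, and let $\Psi(\mathcal P)=\E\|\E[\bb|\mathcal P]\|^2\in[0,1]$. Both increase under refinement. Start with the trivial partition $\mathcal P_{k_0-1}$. For $k=k_0,\dots,K$, let $\mathcal Q_k$ be generated by $\mathcal P_{k-1}$ and the $k$-code. Let $\mathcal P_k$ minimize
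\[
\sigma_k^2\,\Ent(\mathcal P)-\Psi(\mathcal P)
\]
over the refinements $\mathcal P$ of $\mathcal Q_k$. Let $\mathcal P_{K+1}$ be the partition into points. Write $I_k=\Ent(\mathcal P_k)$ and $\E_k=\E[\cdot|\mathcal P_k]$.

Comparing $\mathcal P_k$ with $\mathcal Q_k$ gives
\[
\sigma_k^2(I_k-I_{k-1})\le\Psi(\mathcal P_k)-\Psi(\mathcal P_{k-1})+C\sigma_k\log\log N.
\]
The right sides have sum at most $C$, by the choice of $k_0$. Also $\sum_{k=k_0}^K\sigma_k^2I_k\le\frac43\sum_{k=k_0}^K\sigma_k^2(I_k-I_{k-1})$ and $\sigma_K^2I_{K+1}\le1$. Therefore
\begin{align}\label{eq:entropy}
\sum_{k=k_0}^{K+1}\sigma_k^2I_k\le C,\qquad\text{and in particular}\qquad I_{k_0}\le C\log N.
\end{align}

Fix $k\le K$ and a cell of $\mathcal P_k$, on which $\bb$ has mean $\mathbf m$. Split off a subset of conditional probability $q\in(0,1)$, on which $\bb$ has mean $\mathbf m'$. Per unit mass of the cell, this increases $\Ent$ by at most $q\log(e/q)$ and increases $\Psi$ by at least $q\|\mathbf m'-\mathbf m\|^2$. By minimality,
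\[
\|\mathbf m'-\mathbf m\|^2\le\sigma_k^2\log(e/q).
\]
Put $\zeta_{ik}=(z_i-\E_kz_i)/\sigma_k$ and apply this to the subsets $\{\zeta_{ik}\ge t\}$ and $\{\zeta_{ik}\le-t\}$, for $t>0$. Since $\|\mathbf x_i\|\le1$, each has conditional probability at most $e^{1-t^2}$. Integrating, and then using Jensen's inequality, we obtain
\begin{align}\label{eq:subg}
\E_k\exp(\zeta_{ik}^2/2)\le1+2e\le7,\qquad\E_k\zeta_{ik}^2\le4.
\end{align}

\medskip\noindent\textbf{Step 3: A square function estimate.}
Let $\Delta_{ik}=\E_{k+1}\zeta_{ik}=(\E_{k+1}z_i-\E_kz_i)/\sigma_k$. All sums over $k$ below run from $k_0$ to $K$. By \eqref{eq:subg} and Jensen's inequality, $\E_k\exp(\Delta_{ik}^2/2)\le7$. Since $\Delta_{ik}$ is $\mathcal P_{k+1}$-measurable, successive conditioning gives $\E\exp(\frac12\sum_k\Delta_{ik}^2)\le7^{K+1}$. Moreover $\zeta_{ik}=\sum_{j=k}^K2^{k-j}\Delta_{ij}$, so Young's convolution inequality gives $\sum_k\zeta_{ik}^2\le4\sum_k\Delta_{ik}^2$. It follows that
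\begin{align}\label{eq:square}
\E\max_{i\le2N}\sum_k\zeta_{ik}^2\le8\log(2N\cdot7^{K+1})\le C\log N.
\end{align}

Let $v_k=\sum_i\E(\phi_i-\E_k\phi_i)^2$, and let $\omega'$ be a conditionally independent copy of $\omega$ given $\mathcal P_k$. By \eqref{eq:replica}, the symmetry between $\omega$ and $\omega'$, and \eqref{eq:subg},
\[
v_k=\frac12\sum_i\E(\phi_i-\phi_i')^2\le\sum_i\E\big[g_i^2(|z_i-z_i'|+5\sigma_k)^2\big]\le\sigma_k^2\,\E\sum_ig_i^2(2\zeta_{ik}^2+58).
\]
Since $\sum_ig_i^2\le8$ at every $\omega$, \eqref{eq:square} yields
\begin{align}\label{eq:vk}
\sum_kv_k/\sigma_k^2\le C\log N.
\end{align}

\medskip\noindent\textbf{Step 4: Chaining.}
For any nonempty subset $B$ of the cube, of probability $q$, Jensen's inequality and $\E e^{\langle\theta,\omega\rangle}\le e^{\|\theta\|^2/2}$ with $\theta=\E[\omega|B]$ give $\|\E[\omega|B]\|^2\le2\log(1/q)$. Hence $\E\|\E_k\omega\|^2\le2I_k$. Write $\Phi=\E_{k_0}\Phi+\sum_k(\E_{k+1}\Phi-\E_k\Phi)$. The $k$th increment is $\mathcal P_{k+1}$-measurable and has mean squared norm at most $2v_k$. Therefore
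\begin{align}\label{eq:chain}
\E\langle\omega,\Phi\rangle\le8\sqrt{2I_{k_0}}+2\sum_k\sqrt{I_{k+1}v_k}.
\end{align}
By the Cauchy--Schwarz inequality, \eqref{eq:entropy} and \eqref{eq:vk}, this is at most $C\sqrt{\log N}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Replace $\mathbf X$ by $Y\mathbf X$. Since $D$ scales linearly with the outcomes, we may take $R=1$ and consider $\Delta=\sup_{\|\bb\|\le1}D(F^*_{\bb}|\widehat F_{\bb})$. By \eqref{eq:dual}, $\Delta$ is lower semicontinuous in the sample, hence measurable. Let $\widehat F'_{\bb}$ come from a second independent sample, and let $\Delta'=\sup_{\|\bb\|\le1}D(\widehat F'_{\bb}|\widehat F_{\bb})$. By \eqref{eq:dual}, $\Delta^2$ is at most the conditional mean of $\Delta'^2$ given the first sample.

Exchange the $i$th points of the two samples according to independent fair signs $\omega_i$. This does not change the law of $\Delta'$. After the exchange, Proposition \ref{prop:dual} gives $\Delta'\le22\,\Gamma(\omega)/\sqrt N$, with $\Gamma$ defined by the $2N$ points.

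The vectors $\Phi$ in \eqref{eq:Gamma} form a symmetric set, and the normalization of $\phi$ used above shows that $\|\Phi\|^2\le8$. Talagrand's concentration inequality (\cite{LT91}, Theorem 4.7) states that such a supremum exceeds its median by more than $t$ with probability at most $4\exp(-t^2/(8\sup\|\Phi\|^2))$. The median is at most $2\E\Gamma$. Lemma \ref{lm:chain} thus gives $\E\exp(c\Gamma^2)\le N^C$, whatever the $2N$ points. By Jensen's inequality $\E\exp(cN\Delta^2)\le N^C$, and Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:real}}
We first describe a device that changes sample frequencies without changing the true distribution. Let $L=\lceil6\log_2N\rceil$, and divide $\{1,\dots,d2^L\}$ into $d$ consecutive blocks of length $2^L$. A function $s:\{1,\dots,d2^L\}\to\{-1,1\}$ is \emph{simple} if it is constant on each block, except possibly for one block on which it changes sign once.

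\begin{lemma}\label{lm:switch}
\begin{itemize}
\item[(i)] There are vectors $\chi(u)$ with $\|\chi(u)\|^2=2$ such that each simple $s$ has the form $s(u)=\theta_s^\top\chi(u)$ with $\|\theta_s\|^2\le d+(L+1)^2$.
\item[(ii)] Let $128\log N\le d\le m\le N$, and let $(u_i,\xi_i)$, $i\le m$, be independent and uniform on $\{1,\dots,d2^L\}\times\{-1,1\}$. With probability at least $1-2N^{-4}$, for every $t$ with $|t|\le\frac14\sqrt{md}$ there is a simple $s$ with $|\sum_is(u_i)\xi_i-t|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) As coordinates of $\chi$, take the indicators of the blocks, and the indicators of all their dyadic sub-blocks divided by $\sqrt{L+1}$. A block on which $s$ is constant uses one coefficient $\pm1$. The exceptional block is a union of at most $L+1$ disjoint dyadic sub-blocks on which $s$ is constant. Each uses one coefficient $\pm\sqrt{L+1}$.

(ii) Let $B_r$ be the sum of the $\xi_i$ with $u_i$ in block $r$, and let $\mu=m/d\ge1$. Then $\E B_r^2=\mu$ and $\E B_r^4\le\mu+3\mu^2\le4\mu^2$, so $\E|B_r|\ge\sqrt\mu/2$ by H\"older's inequality. Changing one pair $(u_i,\xi_i)$ changes $\sum_r|B_r|$ by at most 2. By the bounded differences inequality, $\sum_r|B_r|\ge\frac14\sqrt{md}$ except with probability $e^{-d/32}\le N^{-4}$. The $u_i$ are distinct except with probability $N^{-4}$.

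Let $s^*$ equal the sign of $B_r$ on block $r$, with either sign if $B_r=0$. Pass from $-s^*$ to $s^*$ by changing one value at a time, from left to right. All intermediate functions are simple. The sum $\sum_is(u_i)\xi_i$ moves from $-\sum_r|B_r|$ to $\sum_r|B_r|$ in steps of size at most 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:real}]
Put $E=D(F|G)^2+b^2\log^3N/N$. It suffices to construct $\mathbf X$ with $\|\mathbf X\|\le2$ and to find $\bb$ with $\|\bb\|^2\le CNE$. We can then rescale, and make $\|\bb\|=\kappa$ by using an extra coordinate on which $\mathbf X$ vanishes. We assume that $N$ exceeds a large absolute constant, and treat the remaining $N$ at the end.

\medskip\noindent\textbf{Step 1: Preparing a tilt of $F$.}
By Proposition \ref{prop:dual}, there is a tilt $(S,T,A)$ of $F$, with result $H_0$, such that $\E[A^2|S-T|^2]+W_2(G,H_0)^2\le CE$. Let $a$ be the least integer power of two that is at least $\max\{4A,N^{-1/2}\}$. Let $l$ be the least number of the form $b2^k$, $k\in\mathbb Z$, that is at least $\max\{|S-T|,bN^{-1/2}\}$. The possible values $(a_j,l_j)$ of $(a,l)$ define at most $C\log^2N$ classes, and
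\begin{align}\label{eq:lsum}
\sum_jl_j^2\le Cb^2\log N.
\end{align}
Set $m_j=\E[(A/a)\mathbf 1_{\text{class }j}]$. Call class $j$ \emph{good} if $a_j\le1/32$ and $Nm_j\ge1100\log N$.

Reset $A$ to zero on all other classes, and let $H$ be the result of the new tilt. This moves mass $A/2$ from $S$ to $T$ on those classes. If $a>1/32$, then the original $A$ exceeds $1/256$. Each remaining class that is not good costs at most $m_jl_j^2\le1100\,l_j^2\log N/N$. Hence $W_2(H,H_0)^2\le CE$ by \eqref{eq:lsum}. On good classes, $a^2l^2\le256A^2|S-T|^2+16b^2/N$. We conclude that
\begin{align}\label{eq:prepared}
W_2(G,H)^2\le CE,\qquad\sum_{j\text{ good}}m_ja_j^2l_j^2\le CE.
\end{align}

\medskip\noindent\textbf{Step 2: Constructing the population.}
Each member of the population either has a fixed outcome $z$ or belongs to one \emph{switch}. A switch $\nu$ has parameters $d_\nu$ and $l_\nu$. Its members carry two values $z^+,z^-\in[-b,b]$ with $|z^+-z^-|\le l_\nu$. They also carry a pair $(u,\xi)$, which is uniform on $\{1,\dots,d_\nu2^L\}\times\{-1,1\}$ and independent of $(z^+,z^-)$. Once a simple function $s_\nu$ is chosen, the outcome is $z^+$ if $s_\nu(u)\xi=1$ and $z^-$ otherwise. The true distribution of outcomes does not depend on $s_\nu$.

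The population has two parts, each of probability $1/2$.

\emph{First part.} Draw $(S,T,A)$. With probability $q=2A/a\le1/2$, the member enters the switch of its class $j$, with $(z^+,z^-)=(S,T)$. This happens only for good classes. The switch has parameters $l_j$ and
\[
d_j=\lceil256(Nm_ja_j^2+\log N)\rceil,
\]
and its total probability is $m_j$. Otherwise the member has a fixed outcome, equal to $S$ with probability $\frac12(1-\frac A{1-q})$ and to $T$ with the remaining probability. Overall $S$ is chosen with probability $(1-A)/2$, so this part has outcome distribution $2F-H$. If the signs $s_j(u)\xi$ had mean $a_j$ instead of zero, $S$ would be chosen with probability $(1+A)/2$, and the distribution would be $H$.

\emph{Second part.} Let $Q$ be the quantile function of $H$. Let $K$ be the largest integer with $N2^{-K}\ge C_0\log^3N$, for a large absolute constant $C_0$. Draw independently a level $k$ uniform on $\{0,\dots,K-1\}$ and a \emph{label} $U$ uniform on $(0,1)$. The member enters the switch indexed by the dyadic interval $v$ of length $2^{-k}$ containing $U$. Let $\xi=\pm1$ according as digit $k+1$ of the binary expansion of $U$ is 1 or 0. Let $U^+$ and $U^-$ be $U$ with this digit set to 1 and 0, and put $z^\pm=Q(U^\pm)$. Take $d_v=\lceil1024K\log N\rceil$, and let $l_v$ be the oscillation of $Q$ on the interior of $v$. Choosing $s_v$ amounts to rewriting digit $k+1$ of the label, and the outcome is $Q$ of the rewritten label. This part has outcome distribution $H$. On each level $\sum_vl_v\le2b$, so $\sum_vl_v^2\le4b^2K$ over all levels.

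The whole population thus has outcome distribution $F$, for any choice of the simple functions. To implement it linearly, give $\mathbf X$ a common coordinate equal to $z/b$ or $(z^++z^-)/(2b)$, with coefficient $b$. Give each switch with $l_\nu>0$ its own coordinates. They equal $\xi\,\chi(u)(z^+-z^-)/(2l_\nu)$ for its members and zero for all others, and their coefficients are $l_\nu\theta_{s_\nu}$. By Lemma \ref{lm:switch}(i), \eqref{eq:lsum} and \eqref{eq:prepared}, the squared norm of these coefficients is at most
\begin{align}\label{eq:norm}
b^2+\sum_\nu l_\nu^2\big(d_\nu+(L+1)^2\big)\le CNE.
\end{align}
Finally, append to $\mathbf X$ an independent, uniformly random standard basis vector of $\R^M$, where $M\ge\max\{N^3,N/\delta\}$. We call these the \emph{memory coordinates}, and set their coefficients to zero for now. We have $\|\mathbf X\|\le2$.

Now draw the sample, and let $n_\nu$ be the number of points in switch $\nu$. By Chernoff's inequality, each of the bounds
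\[
d_j\le Nm_j/2\le n_j\le2Nm_j,\qquad d_v\le N2^{-k}/(4K)\le n_v
\]
fails with probability at most $CN^{-4}$. When they hold, Lemma \ref{lm:switch}(ii) applies to the switch. There are at most $2N$ switches. Below we discard further events of probability at most $CN^{-4}$ per switch, so the total failure probability is at most $1/(2N)$. Any auxiliary randomness is used only to find $\bb$.

\medskip\noindent\textbf{Step 3: Making the first part look like a sample from $H$.}
For each good class, draw $t_j$ as a sum of $n_j$ independent signs of mean $a_j$. By Hoeffding's inequality, outside an event of probability $2N^{-4}$,
\[
|t_j|\le a_jn_j+\sqrt{8n_j\log N}\le\tfrac14\sqrt{n_jd_j}.
\]
Lemma \ref{lm:switch}(ii) gives a simple $s_j$ for which the signs $s_j(u_i)\xi_i$ have sum within 1 of $t_j$. The sum equals $t_j$, since both have the parity of $n_j$. On the failure events, assign to these points arbitrary signs with sum $t_j$, for the purpose of the analysis only.

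Given the switch memberships, these signs are independent of the pairs $(S_i,T_i)$, which are i.i.d.\ within each switch. The multiset of outcomes therefore has the same law as if the signs were independent with mean $a_j$. By Step 2, given which sample points belong to the first part, their outcomes form, up to order, an i.i.d.\ sample from $H$. This sample is independent of the second part. On an enlarged probability space, we may write these outcomes as $Q(U_i)$ with labels $U_i$ that are, up to order, i.i.d.\ uniform. All $N$ points now have labels.

\medskip\noindent\textbf{Step 4: Removing the sampling fluctuations.}
An i.i.d.\ sample from $H$ may still be at $W_2$-distance $N^{-1/4}$ from $H$, which is too far. We use the second part to spread the labels evenly. We choose the $s_v$ level by level, so that the number $N_v$ of current labels in each dyadic interval $v$ of length $2^{-k}$ satisfies
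\begin{align}\label{eq:balance}
|N_v-N2^{-k}|\le1,\qquad k=0,\dots,K.
\end{align}

This holds for $k=0$. Suppose that it holds at level $k<K$. The choices made so far depend only on the first $k$ digits of the labels, the levels of the points, and the variables $u$ of the second part. Given these, the digits in position $k+1$ are independent and fair. The members of switch $v$ have not yet been altered, so they are among the $N_v$ points in $v$. Let $t_v$ be the sum of the signs of digit $k+1$ over the other points in $v$. Outside an event of probability $2N^{-4}$,
\[
|t_v|\le\sqrt{8N_v\log N}\le4\sqrt{N2^{-k}\log N}\le\tfrac14\sqrt{n_vd_v}.
\]
Apply Lemma \ref{lm:switch}(ii) with target $-t_v$. Each half of $v$ then contains $N_v/2$ labels, up to an error of $1/2$. This proves \eqref{eq:balance} at level $k+1$, and the counts at earlier levels are unchanged.

Each interval $(0,r2^{-K})$ is, up to endpoints, a union of at most $K$ dyadic intervals. By \eqref{eq:balance}, the empirical distribution function of the final labels is uniformly within $h=2^{-K}+K/N\le C\log^3N/N$ of the identity. The same then holds for their quantile function. Extend $Q$ by $-b$ on the left and by $b$ on the right. The empirical distribution $\widehat H$ of the outcomes satisfies
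\[
W_2(\widehat H,H)^2\le2b\int_0^1\big(Q(t+h)-Q(t-h)\big)\,\mathrm dt\le8b^2h\le CE.
\]

\medskip\noindent\textbf{Step 5: Memorizing the remainder.}
By the last display and \eqref{eq:prepared}, $W_2(\widehat H,G)^2\le CE$. With probability at least $1-1/(2N)$, the sample points have distinct memory coordinates. Match their outcomes with the $N$ atoms of $G$ in increasing order. Set the coefficient of each point's memory coordinate to its target minus its current outcome. Then $\widehat F_{\bb}=G$, and the squared norm in \eqref{eq:norm} increases by $NW_2(\widehat H,G)^2\le CNE$. The outcome of a fresh draw changes with probability at most $N/M\le\delta$, so $d_{\rm TV}(F^*_{\bb},F)\le\delta$.

If $N$ is below the absolute constant fixed at the start, give every member a fixed outcome with distribution $F$ and use Step 5 alone. The squared norm is then at most $b^2+4b^2N\le CNE$.
\end{proof}

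\subsection{Proofs of Theorem \ref{th:opt} and Corollary \ref{co:radius}}
\begin{proof}[Proof of Theorem \ref{th:opt}]
Part (i) follows from Theorem \ref{th:upper}. For (ii) and (iii), let $F\in\T(G,\underline\epsilon)\cap\M[b]$ and $\delta>0$. Then $\kappa$ satisfies the condition of Theorem \ref{th:real}. For the distribution given by that theorem, its success event intersects the event in Definition \ref{def:cert}, because $\eta+1/N<1$. So there is $F_\delta\in\M[\kappa]$ with $d_{\rm TV}(F_\delta,F)\le\delta$ such that $F_\delta\in\mathcal A(G,\kappa)$ in case (ii), and $\rho(F_\delta)\le\mathcal U(G,\kappa)$ in case (iii). Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:radius}]
Let $r>r_N(\rho,p)$, and put $b'=\sqrt N\,\overline\epsilon\ge\kappa$. For $G\in\mathcal E_N[\kappa]$,
\[
\mathcal R_\kappa(G,\overline\epsilon)\le\mathcal R_{b'}(G,b'/\sqrt N)\le\mathcal W_p(G,b'r).
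\]
Theorem \ref{th:opt}(i) gives the upper bound. Conversely, suppose that $\mathcal W_p(G,\epsilon\kappa)$ is a certificate. Given $b>0$, take $\kappa=2C_2b\log^{3/2}N$, so that $\underline\epsilon\ge b/\sqrt N$. Theorem \ref{th:opt}(iii) gives $\mathcal W_p(G,\epsilon\kappa)\ge\mathcal R_b(G,b/\sqrt N)$ for all $G\in\mathcal E_N[b]$. Hence $r_N(\rho,p)\le2C_2\epsilon\log^{3/2}N$.
\end{proof}

\section{Proofs of Section \ref{sec:reg}}
\begin{proof}[Proof of Theorem \ref{th:averse}]
The first inequality follows from $D\le W_2$. For the second, let $F\in\T(G,\epsilon)\cap\M[b]$, with optimal tilt $(S,T,A)$ and result $H$. Put $S'=S+A(S-T)$ and $G'=\E[\frac12\delta_{S'}+\frac12\delta_T]$. Then $G'\in\M[3b]$ and $W_2(G',G)\le\epsilon$.

In each tilted lottery, leave $T$ in place, and send $S$ to $S'$ with probability $1/(1+A)$ and to $T$ otherwise. This preserves conditional means. It gives $Z_H\sim H$ and $Z'\sim G'$ with $\E[Z'|Z_H]=Z_H$. Couple $Z_F\sim F$ optimally with $Z_H$, conditionally independently of $Z'$ given $Z_H$. Let $F'$ be the distribution of $Z'+Z_F-Z_H$. The conditional mean of this variable given $(Z_F,Z_H)$ is $Z_F$, so $\rho(F)\le\rho(F')$ by Jensen's inequality and risk aversion. Finally, $F'\in\M[5b]$ and $W_2(F',G)\le W_2(F,H)+W_2(G',G)\le2\epsilon$. The remaining statements follow from Theorem \ref{th:opt}.
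\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
Put $x=\sqrt{F(g^2)}$ and $y=\sqrt{G(g^2)}$. By Proposition \ref{prop:dual}, $V(F,G)\le2\epsilon$. Since $2Lg$ is a slope bound of $g^2$, \eqref{eq:V} gives $|x^2-y^2|\le4L\epsilon(x+y)$, so $|x-y|\le4L\epsilon$. Applying \eqref{eq:V} to $\ell$ gives
\[
|F(\ell)-G(\ell)|\le2\epsilon\sqrt{x^2+y^2}\le2\epsilon\big(\sqrt2\,y+|x-y|\big)\le3\epsilon y+8L\epsilon^2.\qedhere
\]
\end{proof}

\section{Proofs of Section \ref{sec:beyond}}
\begin{proof}[Proof of Theorem \ref{th:general}]
Define $\Gamma$ by \eqref{eq:Gamma} with $z_i=y_if(\mathbf x_i)$, $f\in\mathcal F$. In the proof of Lemma \ref{lm:chain}, take $k_0=0$. For $k\le K$, let $\mathcal P_k$ be generated by the $k$-code and by the points nearest to $f$ in optimal covers of radii $\sigma_0,\dots,\sigma_k$. Then
\[
\sqrt{I_k}\le C\sqrt{2^k\log\log N}+\sum_{j\le k}\sqrt{\log\mathcal N_j}.
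\]
Within a cell we have $|z_i-z_i'|\le2\sigma_k$, so \eqref{eq:replica} gives $v_k\le C\sigma_k^2$. By \eqref{eq:chain},
\[
\E\Gamma\le C\Big(\sqrt{\log N}+\sum_{k=0}^K\sigma_k\sqrt{\log\mathcal N_k}\Big).
\]
The symmetrization and concentration arguments are those in the proof of Theorem \ref{th:upper}.
\end{proof}

\end{document}
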